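\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\descr}[1]{\vspace{0.2cm}\noindent\textbf{#1}}

\title{Answering Many Counting Queries with Pure Differential Privacy\\ and Nearly Optimal Quantum Access to the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukherjee, Asghar and Brennen recently studied how to answer a counting query with differential privacy when a dataset of $n$ rows is encoded as a quantum state. Their direct measurement mechanism needs order $1/\eta^2$ state preparations for error $\eta$, and their amplitude estimation mechanism has worst-case error about $\sqrt n$ times that of the Laplace mechanism. We determine the cost of this task, up to logarithmic factors, for any number $k$ of queries. For every $\eta\ge 2k/(n\epsilon)$, that is, down to the optimal worst-case error, we answer all $k$ queries with pure $\epsilon$-differential privacy and expected maximum error $\eta$ using
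\[
\widetilde O\Big(\frac{\sqrt k}{\eta}+\frac{k}{\sqrt\eta}\Big)
\]
calls to the state preparation unitary and its inverse. We prove a matching lower bound. The first term is the known cost of quantum mean estimation at high precision, and the second is caused by privacy. We also show that a mechanism which only receives copies of the state needs $\widetilde\Theta(k/\eta+\min\{1/\eta^2,n\})$ of them, even if it measures them jointly. For example, answering $\sqrt n$ queries at the optimal error with $\epsilon=1$ takes $\widetilde\Theta(n^{3/4})$ calls but $\Omega(n)$ copies. Our mechanism coherently reshapes a Gaussian state according to the second moments of the data, without estimating them.
\end{abstract}

\section{Introduction}
We study how often a quantum computer must access a sensitive dataset in order to publish accurate and private statistics about it. A client holds a dataset $D$ of $n$ rows, a trusted quantum server has access to its basis encoding $\ket{\phi_D}$, and an analyst submits $k$ counting queries, such as the entries of a census table. The answers must be $\epsilon$-differentially private~\cite{dmns}. With unrestricted access to $D$, the best worst-case error is of order $k/(n\epsilon)$~\cite{ht,su}. Since preparing $\ket{\phi_D}$ is expensive, we want to reach this error with few preparations.

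Mukherjee, Asghar and Brennen~\cite{mab} gave two mechanisms for one query. The first measures $t$ copies of $\ket{\phi_D}$ and adds Laplace noise to the average. Their main theorem~\cite[Theorem 6]{mab} quantifies how the randomness of measurement amplifies its privacy, but the sampling error remains of order $1/\sqrt t$. The second adds noise to the angle in amplitude estimation~\cite{bhmt}. This angle has sensitivity $\sin^{-1}(1/\sqrt n)$, so for answers away from $0$ and $1$ the error is of order $1/(\epsilon\sqrt n)$, however many calls are made.

For one query, a small change to the second mechanism reaches the optimal error with $O(1/\eta)$ calls (Section~\ref{sec:logs}). Treating $k$ queries separately then costs $k/\eta$ calls. At the optimal error and constant $\epsilon$, this is as much as reading the whole dataset. Without privacy, $\widetilde O(\sqrt k/\eta)$ calls suffice~\cite{chj}. Pure privacy, however, constrains even those outcomes whose probability is exponentially small in $k$, and an accuracy guarantee says little about such outcomes. We show that pure privacy has an unavoidable cost, and that this cost is much smaller than $k/\eta$. Our contributions are as follows, where tildes hide powers of $\log n$.

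\begin{itemize}
\item For any $k$ counting queries and any $\eta\ge 2k/(n\epsilon)$, we give an $\epsilon$-differentially private mechanism with error $\eta$ that makes $\widetilde O(\sqrt k/\eta+k/\sqrt\eta)$ calls to a unitary preparing $\ket{\phi_D}$ and to its inverse (Theorem~\ref{thm:main}).

\item We prove that $\widetilde\Omega(\sqrt k/\eta+k/\sqrt\eta)$ calls are necessary, even with an oracle that reads any row in superposition (Theorem~\ref{thm:lower}). The hard queries are predicates on single binary attributes.

\item We prove that $\widetilde\Omega(k/\eta+\min\{1/\eta^2,n\})$ copies of $\ket{\phi_D}$ are necessary under arbitrary joint measurements (Theorem~\ref{thm:lower}). Direct measurement attains this bound. Hence no sharper analysis of privacy amplification, and no better measurement of copies, can match our mechanism.
\end{itemize}

\section{Background}
This section fixes the privacy notion and the access models, and recalls the tools we cite. All implied constants are absolute. An unmarked norm is the Euclidean or operator norm.

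\subsection{Differential Privacy}
A dataset is a tuple $D=(x_1,\dots,x_n)$ of rows from a finite set $\mathcal X$ of bit strings. We write $D\sim D'$ if two datasets differ in one row, and $\E_D f=\frac1n\sum_i f(x_i)$.

\begin{definition}[Differential privacy~\cite{dmns}]
A mechanism $\mathcal M$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]$ for all $D\sim D'$ and all events $S$.
\end{definition}

A list of $k$ \emph{counting queries} is a public function $q:\mathcal X\to\{0,1\}^k$, with answer $q(D)=\E_Dq$. A mechanism has \emph{error} $\eta$ if its output $a$ satisfies $\E\|a-q(D)\|_\infty\le\eta$ for every $D$. The $k$ \emph{marginals} are the queries $q(x)=x$ on $\mathcal X=\{0,1\}^k$.

Let $\mathrm{Lap}_\infty(\lambda)$ be the distribution on $\R^k$ with density proportional to $e^{-\lambda\|z\|_\infty}$~\cite{ht,su}. The maximum norm of a sample is gamma distributed with mean $k/\lambda$. A shift by $v$ changes the density by a factor of at most $e^{\lambda\|v\|_\infty}$. So adding this noise to $q(D)$ is $(\lambda/n)$-DP. For the marginals, every $\epsilon$-DP mechanism has error $\Omega(\min\{1,k/(n\epsilon)\})$~\cite{ht}. We therefore assume throughout that
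\begin{equation}\label{eq:range}
0<\epsilon\le1,\qquad \frac{2k}{n\epsilon}\le\eta\le1,
\end{equation}
and we set
\[
\ell=\ln\frac{2k}{\eta\epsilon},\qquad \ell'=\ln\frac{n\epsilon\eta}{k}.
\]
Both lie in $[\ln2,\ln n]$, and $\ell'$ is a constant at the optimal error.

We use one Gaussian tail bound. If $z\in\R^k$ is a centered Gaussian with covariance at most $cI$ and $L\ge k$, then Markov's inequality for $e^{\|z\|^2/(4c)}$ gives
\begin{equation}\label{eq:tail}
\Pr[\|z\|^2>12cL]\le 2^{k/2}e^{-3L}\le e^{-2L}.
\end{equation}

\subsection{Access to a Quantum Encoded Dataset}
As in~\cite{mab}, rows are prefixed by their indices, so that
\[
\ket{\phi_D}=\frac1{\sqrt n}\sum_{i=1}^n\ket i\ket{x_i}.
\]
We consider three kinds of access.
\begin{itemize}
\item \emph{Copies.} The mechanism performs any measurement on $\ket{\phi_D}^{\otimes t}$.
\item \emph{Preparation calls.} The mechanism calls $A$ or $A^\dagger$, where $A$ is a unitary with $A\ket0=\ket{\phi_D}$. Accuracy and privacy must hold however these unitaries are chosen for the different datasets.
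\item \emph{Row oracle calls.} The mechanism calls $\ket i\ket b\mapsto\ket i\ket{b\oplus x_i}$.
\end{itemize}
Calls may be controlled. One row oracle call implements a preparation call, and one preparation call yields a copy. Only the final classical output is released.

We count calls in the worst case. As usual in query complexity, operations that do not depend on the data are free. For convenience we use registers with state space $L^2(\R^k)$. This adds no power when the output set is finite: at each step the state is a polynomial in the entries of $A$ and $A^\dagger$, so all reachable states lie in a finite-dimensional subspace.

\subsection{Block Encodings}
A matrix $B$ has an $(\alpha,c)$-\emph{encoding} if $B/\alpha$ is the top left block of a unitary implemented with $c$ preparation calls. A matrix that does not depend on the data has an $(\alpha,0)$-encoding for every $\alpha\ge\|B\|$. The normalizations $\alpha$ multiply under products and add under sums, and in both cases the numbers of calls add. Let $\mathsf T_m$ denote the Chebyshev polynomial of degree $m$.

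\begin{theorem}[\cite{lc,gslw}]\label{thm:block}
Let $H$ be Hermitian with an $(\alpha,c)$-encoding.
\begin{enumerate}
\item For $L\ge1$, a circuit with $O(c(\alpha+L))$ calls maps every unit vector $\ket\psi\ket0$ to within distance $e^{-L}$ of $(e^{-iH}\ket\psi)\ket0$. The circuit uses the encoding as a black box.
\item If $\alpha=1$, every convex combination of $\mathsf T_0(H),\dots,\mathsf T_d(H)$ has a $(1,O(cd))$-encoding.
\end{enumerate}
\end{theorem}

\section{Quantum Circuits for Data-Dependent Phases}
Our mechanism touches the data only through two kinds of phases. We need both with error $e^{-L}$, where $L\ge k$, and we cannot afford to multiply the main cost by $L$.

\subsection{The Phase of an Average}
A driven harmonic oscillator returns to its initial state after a whole number of periods, with a phase exactly proportional to the square of the drive. This is the geometric phase behind the gate of S{\o}rensen and M{\o}lmer~\cite{sm}. We drive one oscillator per row and simulate them all together.

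\begin{lemma}\label{lem:mean}
Let $L\ge1$ be an integer, let $\tau\ge L$, and let $Z:\mathcal X\to\R$ be a known function with $|Z|\le\tau^2/L$. There is a circuit with $O(\tau)$ calls that maps $\ket0$ to within $O(\tau e^{-L})$ of $e^{i\E_DZ}\ket0$ whenever $\E_DZ^2\le\tau^2$. Only the gates between the calls depend on $Z$.
\end{lemma}
\begin{proof}
With the convention $\operatorname{sign}0=1$, define
\[
\nu(x)=\Big\lceil\frac{\tau^2}{L\max\{|Z(x)|,\tau\}}\Big\rceil,\qquad
\omega(x)=2\pi\nu(x)\operatorname{sign}Z(x),\qquad g(x)=\sqrt{\omega(x)Z(x)}.
\]
The quantity inside the ceiling is at least $1$, so rounding at most doubles it. Hence $|\omega|\le4\pi\tau/L$ and $g^2\le4\pi\tau^2/L$. We regard $\omega$ and $g$ as diagonal matrices in the computational basis $\ket p=\ket i\ket x$, and put $b_p=g_p\langle p|\phi_D\rangle$.

Take a bosonic mode with annihilation operator $\hat a_p$ for each $p$, and let $\hat c_p=\sum_{p'}A_{pp'}\hat a_{p'}$. Since $A$ is unitary, the $\hat c_p$ also describe independent modes, with the same vacuum and the same total particle number. Define
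\[
H=\sum_p\big(\omega_p\hat c_p^\dagger\hat c_p+b_p(\hat c_p+\hat c_p^\dagger)\big)
=\sum_p\omega_p\Big(\hat c_p+\frac{b_p}{\omega_p}\Big)^\dagger\Big(\hat c_p+\frac{b_p}{\omega_p}\Big)-\E_DZ,
\]
and let $\psi(t)=e^{-iHt}\ket{\mathrm{vac}}$. Each displaced number operator has integer spectrum and $\omega_p\in2\pi\mathbb Z$. Therefore $\psi(1)=e^{i\E_DZ}\ket{\mathrm{vac}}$.

At time $t$, the state $\psi(t)$ is coherent with amplitudes $(e^{-i\omega_pt}-1)b_p/\omega_p$. Its particle number is thus Poisson, with mean at most
\[
4\,\E_D\frac{Z}{\omega}\le\frac{2L}{\pi\tau^2}\,\E_D\big[Z^2+\tau|Z|\big]\le\frac{4L}{\pi}\le2L.
\]
Let $\Pi$ project onto the states with at most $8L$ particles. A Chernoff bound gives $\|(I-\Pi)\psi(t)\|^2\le e^{2L(e-1)-8L}\le e^{-4L}$. For $\bar H=\Pi H\Pi$ we have
\[
\frac{d}{dt}\big(e^{i\bar Ht}\Pi\psi(t)\big)=-ie^{i\bar Ht}\,\Pi H(I-\Pi)\psi(t),
\qquad \|\Pi H(I-\Pi)\|\le\sqrt{8L+1}\,\|b\|=O(\tau).
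\]
Integrating over $[0,1]$ shows that $e^{-i\bar H}\ket{\mathrm{vac}}$ is within $O(\tau e^{-2L})$ of $\psi(1)$.

It remains to encode $\bar H$ on the finite-dimensional range of $\Pi$. The operator $V=\sum_p\ket p\otimes\hat a_p\Pi$ does not depend on the data and has norm $\sqrt{8L}$. Since $(A\otimes I)V=\sum_p\ket p\otimes\hat c_p\Pi$,
\[
\bar H=V^\dagger(A^\dagger\omega A\otimes I)V+F+F^\dagger,\qquad F=V^\dagger(A^\dagger gA\ket0\otimes\Pi).
\]
This is an encoding with $O(1)$ calls and normalization $8L\cdot4\pi\tau/L+2\sqrt{8L}\sqrt{4\pi\tau^2/L}=O(\tau)$. Theorem~\ref{thm:block} completes the proof.
\end{proof}

\subsection{The Phase of a Spectral Filter}
Write the queries as signs, $\chi(x)=2q(x)-\mathbf 1\in\{\pm1\}^k$, and define
\[
\mu=\E_D\chi=2q(D)-\mathbf 1,\qquad \Sigma=\frac1k\E_D[\chi\chi^{\top}].
\]
The matrix $\Sigma$ is positive semidefinite, and its diagonal entries equal $1/k$. So its eigenvalues lie in $[0,1]$. We separate its large eigenvalues from its small ones with the Fej\'er polynomial
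\[
f_d(r)=\frac1{d^2}\sum_{i,j=0}^{d-1}\mathsf T_{|i-j|}(1-2r).
\]
For $r=\sin^2(\theta/2)$ it equals $\sin^2(d\theta/2)/(d^2r)$. Also $f_d(0)=1$, $|\mathsf T_m'|\le m^2$ on $[-1,1]$, and the average of $(i-j)^2$ is $(d^2-1)/6$. Hence on $[0,1]$,
\begin{equation}\label{eq:fejer}
0\le f_d(r)\le\min\Big\{1,\frac1{d^2r}\Big\},\qquad |f_d'(r)|\le\frac{d^2}3,\qquad 1-f_d(r)\le\min\{1,d^2r\}.
\end{equation}

\begin{lemma}\label{lem:filter}
Let $\alpha\ge L\ge1$, and let $u,w\in\R^k$ be known vectors with $\|u\|\|w\|\le\alpha$. There is a circuit with $O(d\alpha)$ calls that maps $\ket0$ to within $e^{-L}$ of $e^{-iu^\top(I-f_d(\Sigma))w}\ket0$. Only the gates between the calls depend on $u$ and $w$.
\end{lemma}
\begin{proof}
The matrix $I-2\Sigma$ is the average over the rows of the reflections $I-2\chi(x)\chi(x)^\top/k$. Applying $A$, then this reflection controlled on the row, and then $A^\dagger$ is a $(1,2)$-encoding of it. By the second part of Theorem~\ref{thm:block}, $I-f_d(\Sigma)$ has a $(2,O(d))$-encoding. So the real $1\times1$ matrix $u^\top(I-f_d(\Sigma))w$ has a $(2\alpha,O(d))$-encoding, and the first part applies.
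\end{proof}

In both lemmas the parameters $Z$, $u$ and $w$ may be read from control registers in superposition, at no extra cost in calls.

\section{Differentially Private Mechanisms for Many Counting Queries}

\subsection{Privacy via Direct Measurement}
We begin with the baseline. For $k=1$, the privacy bound in the following proof is the case $\delta=0$ of~\cite[Theorem 6]{mab}. It is a standard instance of amplification by sampling~\cite{bbg}.

\begin{proposition}\label{prop:copies}
For any $k$ counting queries there is an $\epsilon$-DP mechanism with error $\eta$ that uses
\[
O\Big(\min\Big\{\frac k\eta+\frac{\ln 2k}{\eta^2},\ n\ln n\Big\}\Big)
\]
copies.
\end{proposition}
\begin{proof}
Measure $t$ copies, average $q$ over the observed rows, and add $\mathrm{Lap}_\infty(\lambda)$ noise with $\lambda=4k/(3\eta)\le2n\epsilon/3$. Fix an output and all samples but one. The output density, as a function $h$ of the remaining sample, satisfies $\max h\le e^{\lambda/t}\min h$. So $\E_Dh\le(1+(e^{\lambda/t}-1)/n)\E_{D'}h$ for $D\sim D'$. Changing the source of one sample at a time bounds the privacy loss by $t\ln(1+(e^{\lambda/t}-1)/n)$, which is at most $\epsilon$ for $t\ge2\lambda$. The error is at most $3\eta/4+\sqrt{\ln(2k)/(2t)}$, which is at most $\eta$ for $t\ge8\ln(2k)/\eta^2$.

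Alternatively, measure $\lceil n\ln(2n/\eta)\rceil$ copies. The probability that some index is missed does not depend on $D$ and is at most $\eta/2$. Output $0$ in that case, and $q(D)+\mathrm{Lap}_\infty(n\epsilon)$ otherwise.
\end{proof}

\subsection{Privacy via a Squeezed Gaussian Register}
We now prove our main result.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:range}. For any $k$ counting queries there is an $\epsilon$-DP mechanism with error $\eta$ that makes
\[
O\Big(\frac{\sqrt k}{\eta}\,\ell+\frac{k}{\sqrt\eta}\,\ell^2\Big)
\]
preparation calls.
\end{theorem}

The mechanism translates a Gaussian wave packet by $\mu$ and measures its position. The translation multiplies the Fourier component with momentum $u$ by $e^{-iu^\top\mu}$. By Lemma~\ref{lem:mean}, its cost is governed by $\sqrt{k\,u^\top\Sigma u}$. For a round packet of width $\eta$ this is typically $\sqrt k/\eta$. But if $\Sigma$ has an eigenvalue of order one, it reaches $k/\eta$ with probability $e^{-\Theta(k)}$, which pure privacy cannot ignore.

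We therefore first shrink the momentum along the large eigenvectors of $\Sigma$. This widens the packet in those directions, which costs little accuracy because $\Sigma$ has trace one. The shape of the noise then depends on the data, and we must also bound the privacy loss from this.

Algorithm~\ref{alg:main} has parameters $\sigma>0$, an integer $L\ge k$, and $d=2^J$ with $J\ge0$. For $1\le j\le J$ we set
\[
d_j=d/2^{j-1},\qquad K_j=f_{d_j}(\Sigma),\qquad M_j=I-K_j.
\]
Its assignments to $y$ and $w_j$ are volume-preserving changes of the position variables, and so are unitary. We also define the $k\times k(J+1)$ matrix
\[
B=\big[\,I,\ 2M_1,\ 4M_2,\ \dots,\ 2^JM_J\,\big].
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
Prepare registers $y,w_1,\dots,w_J$ in real Gaussian wave functions with position distributions $\mathcal N(0,\sigma^2I)$ for $y$ and $\mathcal N(0,4^j\sigma^2I)$ for $w_j$\;
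For $j=1,\dots,J$: apply $y\leftarrow y+M_jw_j$, and then $w_j\leftarrow w_j-y$\;
Apply $y\leftarrow y+\mu$ and measure $y$\;
Set $a\leftarrow(y+\mathbf 1)/2+\mathrm{Lap}_\infty(2n\epsilon/3)$\;
Round each coordinate of $a$ to the nearest point of $\Gamma=\{0,\frac1m,\dots,1\}$, where $m=\lceil6/\eta\rceil$\;
With probability $\eta/12$ return a uniform element of $\Gamma^k$, and otherwise return $a$\;
\caption{Squeezed Gaussian Mechanism}\label{alg:main}
\end{algorithm}

\subsubsection{Output Distribution and Cost}

\begin{lemma}\label{lem:sampler}
Let $T_0=Ld(J+1)+\sqrt{kL}/(d\sigma)$. Lines 1--3 can be implemented with $O(T_0)$ calls so that the measured $y$ is within total variation distance $O(T_0e^{-L})$ of $\mathcal N(\mu,\sigma^2BB^\top)$. Moreover,
\[
I\preceq BB^\top\preceq I+11d^2\Sigma.
\]
\end{lemma}
\begin{proof}
We first analyze the exact operations. All the $K_j$ and $M_j$ are functions of $\Sigma$, so we may work in its eigenbasis. Fix an eigenvalue $r$ and put $s=d^2r$. If $s=0$, then $K_j=1$ and $M_j=0$, and the bounds below are immediate. If $s>0$, then~\eqref{eq:fejer} and two geometric series give
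\begin{equation}\label{eq:dyadic}
K_{i+1}\le\min\{1,4^i/s\},\qquad M_{i+1}\le\min\{1,s/4^i\},\qquad \sum_{i\in\mathbb Z}\min\{s/4^i,4^i/s\}\le\frac83.
\end{equation}

\descr{Position.} In terms of the initial positions, the measured vector is $\mu+y+\sum_jM_jw_j$. Its distribution is $\mathcal N(\mu,\sigma^2BB^\top)$. The eigenvalue of $BB^\top-I$ corresponding to $r$ is
\[
\sum_{j=1}^J4^jM_j^2\le4s\sum_{i=0}^{J-1}\min\{4^i/s,s/4^i\}\le11s.
\]

\descr{Momentum.} We use the Fourier kernel $e^{-iu^\top y}$. The initial momenta $v_0,v_1,\dots,v_J$ of the registers are independent, with $v_j\sim\mathcal N(0,I/(4^{j+1}\sigma^2))$. Round $j$ acts on the positions $(y,w_j)$ by a matrix $S$, and hence on their momenta by $(S^{-1})^\top$, where
\[
S=\begin{pmatrix}I&M_j\\-I&K_j\end{pmatrix},\qquad (S^{-1})^\top=\begin{pmatrix}K_j&I\\-M_j&I\end{pmatrix}.
\]
So the momentum of $y$ after round $j$ is distributed as $u_j$, where $u_0=v_0$ and $u_j=K_ju_{j-1}+v_j$. This is a centered Gaussian with
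\begin{equation}\label{eq:mom1}
\operatorname{Cov}(u_j)=\frac1{4\sigma^2}\sum_{i=0}^j4^{-i}(K_{i+1}\cdots K_j)^2\preceq\frac{I}{3\sigma^2}.
\end{equation}
For $j=J$, keep only the factor $K_{i+1}$ in each term with $i<J$. By~\eqref{eq:dyadic}, the eigenvalue of $d^2\Sigma\operatorname{Cov}(u_J)$ corresponding to $r$ is at most
\[
\frac1{4\sigma^2}\Big(\sum_{i<J}\min\{s/4^i,4^i/s\}+\frac{s}{4^J}\Big)\le\frac1{4\sigma^2}\Big(\frac83+1\Big).
\]
Therefore
\begin{equation}\label{eq:mom2}
\operatorname{Cov}(\Sigma^{1/2}u_J)\preceq\frac{I}{d^2\sigma^2}.
\end{equation}

\descr{Implementation.} The map $w_j\leftarrow w_j-y$ needs no calls. After a Fourier transform of $y$, the map $y\leftarrow y+M_jw_j$ is multiplication by $e^{-iu^\top M_jw_j}$. In the exact state just before this map,~\eqref{eq:tail} and~\eqref{eq:mom1} give $\|u\|^2\le4L/\sigma^2$ and $\|w_j\|^2\le12L4^j\sigma^2$, except on a component of squared norm at most $2e^{-2L}$. These bounds imply $\|u\|\|w_j\|\le7L2^j$. We apply Lemma~\ref{lem:filter} with $\alpha=7L2^j$, controlled on $(u,w_j)$, using zero vectors when the product of norms exceeds $\alpha$. This takes $O(d_jL2^j)=O(Ld)$ calls. Its error on the exact state is at most $e^{-L}+2\sqrt{2e^{-2L}}\le4e^{-L}$.

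The map $y\leftarrow y+\mu$ is multiplication by $e^{i\E_DZ}$, where $Z(x)=-u^\top\chi(x)$. By~\eqref{eq:tail}, \eqref{eq:mom1} and~\eqref{eq:mom2}, except on a component of squared norm at most $2e^{-2L}$,
\[
|Z|\le\sqrt k\,\|u\|\le\frac{2\sqrt{kL}}\sigma,\qquad \E_DZ^2=k\,u^\top\Sigma u\le\frac{12kL}{d^2\sigma^2}.
\]
Take $\tau=Ld+4\sqrt{kL}/(d\sigma)$. Then $\tau\ge L$ and $\tau^2\ge16kL/(d^2\sigma^2)$, and $(x+x')^2\ge4xx'$ gives $\tau^2/L\ge16\sqrt{kL}/\sigma$. So Lemma~\ref{lem:mean} applies. We run it controlled on $u$, with $Z$ replaced by $0$ when $\|u\|^2>4L/\sigma^2$. This takes $O(\tau)$ calls and has error $O(\tau e^{-L})$ on the exact state.

Each step uses fresh ancillas and is unitary. By the triangle inequality, the final error is at most the sum of these errors, which is $O(T_0e^{-L})$.
\end{proof}

\subsubsection{Sensitivity of the Covariance}

\begin{lemma}\label{lem:stable}
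Let $\kappa=2d^2/n\le1/2$, and let $B,B'$ be the matrices of datasets $D\sim D'$. If $G\sim\mathcal N(0,BB^\top)$ and $G'\sim\mathcal N(0,B'B'^\top)$, then for every event $S$,
\[
\Pr[G\in S]\le e^{25\kappa L}\Pr[G'\in S]+e^{-2L}.
\]
\end{lemma}
\begin{proof}
The matrix $n(\Sigma-\Sigma')$ is a difference of two rank-one projectors, so $\|\Sigma-\Sigma'\|_F\le\sqrt2/n$ in the Frobenius norm. For eigenvectors $e$ of $\Sigma$ and $e'$ of $\Sigma'$ with eigenvalues $r$ and $r'$, and any function $f$, we have $e^\top(f(\Sigma)-f(\Sigma'))e'=(f(r)-f(r'))\,e^\top e'$. Summing squares and using~\eqref{eq:fejer} gives $\|M_j-M_j'\|_F\le(d_j^2/3)\|\Sigma-\Sigma'\|_F$. Hence
\[
\|B-B'\|\le\sum_{j\ge1}2^j\cdot\frac{4d^2}{3\cdot4^j}\cdot\frac{\sqrt2}n\le\kappa.
\]
Since $\|B^\top\xi\|\ge\|\xi\|$, it follows that $\|B'^\top\xi\|\le(1+\kappa)\|B^\top\xi\|$ for all $\xi$, and likewise with $B$ and $B'$ exchanged. The covariances $C=BB^\top$ and $C'=B'B'^\top$ thus satisfy $e^{-2\kappa}C\preceq C'\preceq e^{2\kappa}C$. At a point with $z^\top C^{-1}z\le12L$, the logarithm of the ratio of the two densities is
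\[
\frac12\ln\frac{\det C'}{\det C}+\frac12z^\top(C'^{-1}-C^{-1})z\le k\kappa+6L(e^{2\kappa}-1)\le25\kappa L.
\]
By~\eqref{eq:tail}, the other points have probability at most $e^{-2L}$ under $G$.
\end{proof}

\subsubsection{Obtaining Pure Differential Privacy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} with $L=\lceil c_0k\ell\rceil$ for a large constant $c_0$, with $\sigma=\eta/(60\sqrt{\ln2k})$, and with $d$ the largest power of two such that
\[
d^2\le\max\Big\{1,\ \min\Big\{k,\frac{k}{150\eta L}\Big\}\Big\}.
\]

\descr{Calls.} We have $d\le1/\sqrt\eta$ and $J+1=O(\ell)$, so $Ld(J+1)=O(k\ell^2/\sqrt\eta)$. Maximality of $d$ gives $1/d=O(1/\sqrt k+\sqrt{\eta L/k})$, and $1/\sigma=O(\sqrt\ell/\eta)$. So
\[
\frac{\sqrt{kL}}{d\sigma}=O\Big(\frac{\sqrt k}\eta\,\ell+\frac k{\sqrt\eta}\,\ell^{3/2}\Big),
\]
and Lemma~\ref{lem:sampler} gives the stated number of calls.

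Let $\gamma=O(T_0e^{-L})$ be the total variation bound in that lemma. It holds for every dataset and every choice of $A$. Let $\beta=(\eta/12)(m+1)^{-k}$. Since $k$, $1/\eta$ and $1/\epsilon$ are at most $e^\ell$, we have $T_0\le Le^{O(\ell)}$ and $\ln(1/(\epsilon\beta))=O(k\ell)$. For a large enough absolute constant $c_0$, therefore,
\begin{equation}\label{eq:small}
\delta:=e^{-2L}+4\gamma\le\epsilon\beta/6.
\end{equation}
In particular $\gamma\le\eta/24$.

\descr{Error.} With exact operations, line 4 produces $q(D)+\sigma G/2+\zeta$, where $G\sim\mathcal N(0,BB^\top)$ and $\zeta\sim\mathrm{Lap}_\infty(2n\epsilon/3)$ are independent. By Lemma~\ref{lem:sampler}, each coordinate of $G$ has variance at most $1+11d^2/k\le12$. Hence
\[
\E\|\sigma G/2\|_\infty\le\sigma\sqrt{6\ln2k}\le\frac\eta{24},\qquad \E\|\zeta\|_\infty=\frac{3k}{2n\epsilon}\le\frac{3\eta}4.
\]
Lines 5 and 6 each add at most $\eta/12$ to the expected error. Since outputs lie in $[0,1]^k$, the inexact implementation adds at most $\gamma\le\eta/24$. The total is at most $\eta$.

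\descr{Privacy.} Let $D\sim D'$. If $d=1$, then $G$ and $G'$ have the same distribution. Otherwise
\[
25\kappa L=\frac{50d^2L}{n}\le\frac{k}{3\eta n}\le\frac\epsilon6,
\]
and Lemma~\ref{lem:stable} applies. In either case, replacing $G$ by $G'$ costs a factor of at most $e^{\epsilon/6}$ and an additive term $e^{-2L}$. Replacing $q(D)$ by $q(D')$ then costs a factor $e^{2\epsilon/3}$, because of $\zeta$. Including the implementation error on both datasets, the actual distributions $P$ and $P'$ after line 5 satisfy
\[
P(a)\le e^{5\epsilon/6}P'(a)+\delta\qquad\text{for all }a\in\Gamma^k.
\]
The same inequality holds for the distributions $\widetilde P$ and $\widetilde P'$ after line 6, and now $\widetilde P'(a)\ge\beta$. By~\eqref{eq:small},
\[
\widetilde P(a)\le(e^{5\epsilon/6}+\epsilon/6)\widetilde P'(a)\le e^\epsilon\widetilde P'(a).\qedhere
\]
\end{proof}

\subsection{A Single Query Without Logarithmic Factors}\label{sec:logs}
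For $k=1$, we can remove the logarithms by keeping the angle in the second mechanism of~\cite{mab} away from the endpoints, where its sensitivity is large.

\begin{proposition}\label{prop:single}
For one counting query and any integer $N\ge1$, there is an $\epsilon$-DP mechanism with $O(N)$ preparation calls and error $O(1/N+1/(n\epsilon))$.
\end{proposition}
\begin{proof}
Append two uniformly superposed bits $c_1,c_2$ to $\ket{\phi_D}$. Call a basis state good if $c_1=0$ and $q(x)=1$, or if $c_1=c_2=1$. The good probability is $\sin^2\theta=(1+2q(D))/4\in[1/4,3/4]$. On this range $|d\theta/dq|\le1/\sqrt3$, so $\theta$ has sensitivity at most $1/n$.

The prepared state has equal weight on two eigenvectors of the Grover operator $Q$, with eigenvalues $e^{\pm2i\theta}$~\cite{bhmt}. Draw a Laplace variable $\zeta$ of scale $3/(n\epsilon)$ and run $N$-point phase estimation on $e^{2i\zeta}Q$. The outcome is an equal mixture of post-processings of $\zeta+\theta$ and $\zeta-\theta$, and so is $(\epsilon/3)$-DP. In each component of the mixture, the distance $e$ modulo $\pi$ between the measured angle $\hat\theta$ and $\zeta\pm\theta$ satisfies $\Pr[e>j\pi/N]=O(1/j)$~\cite[Theorem 11]{bhmt}. The estimate $2\sin^2\hat\theta-1/2$ has error at most $2|\zeta|+2e$.

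Return the median of three independent runs. Its error is at most twice the sum of the largest $|\zeta|$ and the second largest $e$. The latter exceeds $j\pi/N$ with probability $O(1/j^2)$, so its mean is $O(1/N)$.
\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:range} and $\eta\le1/512$. Consider an $\epsilon$-DP mechanism with error $\eta$ for the $k$ marginals.
\begin{enumerate}
\item If it makes $T$ row oracle calls, then $\displaystyle T=\Omega\Big(\frac1\eta+\frac1{\ell'}\Big(\frac{\sqrt k}\eta+\frac k{\sqrt\eta}\Big)\Big)$.
\item If it measures $t$ copies, then $\displaystyle t=\Omega\Big(\frac k{\eta\ell'}+\min\Big\{\frac1{\eta^2},n\Big\}\Big)$.
\end{enumerate}
\end{theorem}

We first show that privacy and accuracy force a certain polynomial to be large on a small complex disc. We then bound how large it can be in each access model.

\subsection{Growth Forced by Privacy}
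For $v\in\{0,1\}^k$ and $s\in[0,1]$, let $D_{v,s}$ have independent rows, each equal to $v$ with probability $s$ and to $0$ otherwise. Put $s_0=16\eta$. Decode an output $a$ by setting $\hat v_j=1$ if and only if $a_j>s_0/4$. Let $P(s)$ be the probability that $\hat v=v$ when $v$ is uniform and the mechanism runs on $D_{v,s}$. This is a polynomial in $s$.

\begin{lemma}\label{lem:growth}
If $R\ge0$ and $|P(z)|\le e^R$ for all complex $z$ with $|z|\le8s_0$, then $R+1=\Omega(k/\ell')$.
\end{lemma}
\begin{proof}
Since $ns_0\ge32$, Chebyshev's inequality shows that with probability at least $7/8$, at least $ns_0/2$ rows of $D_{v,s_0}$ are set to $v$. Given such a dataset, decoding fails only if the error is at least $4\eta$, which has probability at most $1/4$. Hence $P(s_0)\ge1/2$.

At $s=0$ the dataset does not depend on $v$, so $P(0)=2^{-k}$. Changing $j$ rows multiplies probabilities by at most $e^{j\epsilon}$. Averaging over the binomial number $j$ gives
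\begin{equation}\label{eq:packing}
0\le P(s)\le2^{-k}(1+s(e^\epsilon-1))^n\le e^{2n\epsilon s-k/2}\qquad(0\le s\le1).
\end{equation}

Let $r=\lfloor R\rfloor+1$ and $\Lambda=n\epsilon s_0\ge32k$. We may assume $k\ge6$ and $r\le k$, since otherwise the claim is immediate. Let $p$ be the polynomial of degree at most $r$ that agrees with $P$ at the points $z_i=i/(n\epsilon)$ for $0\le i\le r$. These points lie in $[0,s_0]$. Lagrange's formula and~\eqref{eq:packing} give
\[
|p(s_0)|\le e^{2r-k/2}\sum_{i=0}^r\frac{\Lambda^r}{i!\,(r-i)!}\le e^{-k/2}\Big(\frac{2e^3\Lambda}r\Big)^r.
\]
Hermite's remainder formula gives
\[
|P(s_0)-p(s_0)|=\frac1{2\pi}\bigg|\oint_{|z|=8s_0}\frac{P(z)}{z-s_0}\prod_{i=0}^r\frac{s_0-z_i}{z-z_i}\,dz\bigg|\le\frac87\cdot\frac{e^R}{7^{r+1}}<\frac14.
\]
So $|p(s_0)|\ge1/4$, and $r\ln(2e^3\Lambda/r)\ge k/2-\ln4\ge k/4$. With $x=k/r$ this reads $x/4\le\ln(2e^3\Lambda/k)+\ln x$. Since $\ln x\le x/8+O(1)$, we get $x=O(\ln(\Lambda/k))=O(\ell')$.
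\end{proof}

\subsection{Mechanisms with a Row Oracle}
The next lemma does not use privacy. It is a version, for datasets of a given size, of the mean estimation lower bound in~\cite{chj}. We prove it by the adversary method~\cite{amb} in order to cover the whole range~\eqref{eq:range}.

\begin{lemma}\label{lem:adv}
Let $b$ be the largest power of two not exceeding $\min\{k,(84\eta)^{-2}\}$. Then $T\ge\sqrt b/(420\eta)$.
\end{lemma}
\begin{proof}
Put $m=\lfloor n/(2b)\rfloor\ge n/(4b)$ and $\Delta=\lceil20n\eta/\sqrt b\rceil$. Since $n\eta\ge\sqrt b$, we have $\Delta\le21n\eta/\sqrt b\le m$. Let $h_1,\dots,h_b$ be the columns of a Hadamard matrix of order $b$. Form $b$ blocks of $2m$ rows. In block $j$, the first $b$ coordinates of $\chi(x_i)$ are $-h_j$ if row $i$ is \emph{marked}, and $h_j$ otherwise. All other entries of the dataset are fixed. Independently for each block, choose $w_j$ uniformly from $\{m,m+\Delta\}$ and mark a uniformly random set of $w_j$ rows.

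Up to a known shift, the first $b$ answers equal $-\frac1n\sum_jw_jh_j$. Inverting this map gives an estimate with $\|\hat w-w\|\le n\|a-q(D)\|_\infty$. So $\frac1b\sum_j\E|\hat w_j-w_j|\le n\eta/\sqrt b\le\Delta/20$. On average over $j$, rounding recovers $w_j$ with probability at least $9/10$.

For each $j$, draw $D$ conditioned on $w_j=m$, and obtain $D'$ by marking $\Delta$ further random rows in block $j$. Then $D'$ has the distribution conditioned on $w_j=m+\Delta$. Let $\psi_D$ be the purified state of the algorithm, and let $W=\sum_j\E|\langle\psi_D|\psi_{D'}\rangle|$. Initially $W=b$. At the end, the average trace distance within these pairs is at least $4/5$, so $W\le3b/5$ by the concavity of $\sqrt{1-x^2}$.

Let $p_i(D)$ be the squared norm of the component of $\psi_D$ that calls row $i$. One call changes $|\langle\psi_D|\psi_{D'}\rangle|$ by at most
\[
2\sum_{i:\,x_i\ne x_i'}\sqrt{p_i(D)p_i(D')}\le\sum_{i:\,x_i\ne x_i'}\big(p_i(D)+p_i(D')\big).
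\]
Given either member of the pair, each row of block $j$ differs with probability at most $\Delta/m$. The two conditional distributions average to the unconditional one. So the $j$th term of $W$ changes by at most $(2\Delta/m)\sum_{i\in\text{block }j}\E p_i$, where the expectation is unconditional. Summing over $j$, one call changes $W$ by at most $2\Delta/m$. Hence $T\ge bm/(5\Delta)\ge\sqrt b/(420\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
For fixed $v$, the probability of any event after $T$ calls is a multilinear polynomial of degree at most $2T$ in the bits indicating which rows are set to $v$~\cite{bbcmw}. So $P$ has degree at most $2T$, and it is bounded by $1$ on $[0,1]$. The Bernstein--Walsh inequality gives $|P(z)|\le|\xi+\sqrt{\xi^2-1}|^{2T}$, where $\xi=1-2z$ and the branch has modulus at least $1$. Therefore
\[
|P(z)|\le\big(\sqrt{|z|}+\sqrt{1+|z|}\big)^{4T}\le e^{4T\sqrt{|z|}}.
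\]
Lemma~\ref{lem:growth} applies with $R=4T\sqrt{128\eta}$. Lemma~\ref{lem:adv} gives $T=\Omega(1/\eta)$, so $R+1=O(T\sqrt\eta)$. Hence $T=\Omega(k/(\sqrt\eta\,\ell'))$.

If $k\le(84\eta)^{-2}$, Lemma~\ref{lem:adv} also gives $T=\Omega(\sqrt k/\eta)$. Otherwise $\sqrt k/\eta<84k\le84k/\sqrt\eta$, and the previous bound covers this term.
\end{proof}

\subsection{Mechanisms with Copies}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
Consider the coherent state
\[
\ket{\Phi_D}=e^{-t}\bigoplus_{j\ge0}\sqrt{\frac{(2t)^j}{j!}}\,\ket{\phi_D}^{\otimes j}.
\]
Measuring $j$ yields at least $t$ copies with a probability $\pi_t$ that does not depend on $D$, and $\pi_t\ge1/2$ by Cantelli's inequality. So the probability of any output event, multiplied by $\pi_t$, is the probability of a measurement outcome on $\ket{\Phi_D}$.

Grouping the modes $(i,x)$ by the index $i$ factors this state as $\bigotimes_i\ket{\xi_{x_i}}$, where $\ket{\xi_x}$ is coherent with amplitude $\sqrt{2t/n}$ in mode $x$ and $0$ in the other modes. Define $\vartheta$ by $|\langle\xi_0|\xi_v\rangle|^2=1-\vartheta$. Then $\vartheta\le1-e^{-4t/n}\le4t/n$. Averaged over $D_{v,s}$, the state is $X_s^{\otimes n}$, where
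\[
X_s=(1-s)\ket{\xi_0}\bra{\xi_0}+s\ket{\xi_v}\bra{\xi_v}.
\]
We regard $X_s$ as a $2\times2$ matrix. Its determinant is $\vartheta s(1-s)$.

\descr{The privacy term.} For complex $z$, the trace norm satisfies
\[
\|X_z\|_1^2=\|X_z\|_F^2+2|\det X_z|=1-2\vartheta\operatorname{Re}\big((1-z)\bar z\big)+2\vartheta|z||1-z|\le1+4\vartheta|z||1-z|.
\]
There are operators $0\preceq E_v\preceq I$ with $\pi_tP(s)=\E_v\operatorname{tr}(E_vX_s^{\otimes n})$. Both sides are polynomials, so the identity extends to complex arguments. For $|z|\le1$ it gives
\[
|P(z)|\le2\max_v\|X_z\|_1^n\le2e^{16t|z|}.
\]
Since $8s_0=128\eta\le1$, Lemma~\ref{lem:growth} yields $t\eta+1=\Omega(k/\ell')$.

\descr{The sampling term.} Take $v=\mathbf 1$, $s=1/2$ and $s'=1/2+\Delta$, where $\Delta=8\eta+4/\sqrt n$. Here $\Delta<1/2$, because $n\ge2/\eta\ge1024$. The first coordinate of the output estimates the parameter with expected error at most $\eta+1/(2\sqrt n)=\Delta/8$. So it distinguishes $s$ from $s'$ with error probability at most $1/4$ in each case. The trace distance between $X_s^{\otimes n}$ and $X_{s'}^{\otimes n}$ is thus at least $\pi_t/2\ge1/4$.

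The squared fidelity of the two $2\times2$ states is
\[
\operatorname{tr}(X_sX_{s'})+2\sqrt{\det X_s\det X_{s'}}=1-\vartheta\Big(\sqrt{s(1-s')}-\sqrt{s'(1-s)}\Big)^2\ge1-2\vartheta\Delta^2.
\]
Fidelity is multiplicative, and the squared trace distance is at most one minus the squared fidelity. Hence $1/16\le2n\vartheta\Delta^2\le8t\Delta^2$, and $t=\Omega(\min\{1/\eta^2,n\})$. In particular $t\eta=\Omega(1)$, so the previous paragraph gives $t=\Omega(k/(\eta\ell'))$.
\end{proof}

Specializing the upper and lower bounds to the optimal error gives the following.

\begin{corollary}
Let $0<\epsilon\le1$ and $k\le n\epsilon/1024$. In the worst case over $k$ counting queries, $\epsilon$-DP with error $2k/(n\epsilon)$ takes
\[
\widetilde\Theta\Big(\frac{n\epsilon}{\sqrt k}+\sqrt{kn\epsilon}\Big)\ \text{calls}\qquad\text{or}\qquad
\widetilde\Theta\Big(n\epsilon+\min\Big\{\frac{n^2\epsilon^2}{k^2},n\Big\}\Big)\ \text{copies}.
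\]
The lower bounds hold without logarithmic losses.
\end{corollary}

For constant $\epsilon$ and $k=n^c$ with $0<c<1$, the number of calls is $\widetilde\Theta(n^{1-c/2}+n^{(1+c)/2})$. This is sublinear for every such $c$, whereas the number of copies is always $\Omega(n)$.

\section{Related Work}
The setting of this paper is that of Mukherjee, Asghar and Brennen~\cite{mab}, who build on the results of Angrisani, Doosti and Kashefi on the privacy of quantum encodings~\cite{adk}. Propositions~\ref{prop:copies} and~\ref{prop:single} are simple adaptations of their two mechanisms. Aaronson and Rothblum~\cite{ar} connect privacy with gentle measurement, in a model where each individual has a separate register.

Estimating a vector by writing a linear phase and taking a Fourier transform goes back to Jordan~\cite{jordan}, and was developed in~\cite{gaw}. The closest algorithm to ours is the non-private mean estimator of Cornelissen, Hamoudi and Jerbi~\cite{chj}. They obtain the $\sqrt k/\eta$ rate and prove it nearly optimal at high precision. Their phase oracle may fail on a constant fraction of the momenta, while ours may fail only on an exponentially small fraction. Costs that depend on a second moment or on low energy, as in Lemma~\ref{lem:mean}, also appear in~\cite{ko,zs}. For one query, the $\Omega(1/\eta)$ bound is due to Nayak and Wu~\cite{nw}.

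Gaussian noise shaped by the covariance of the data is used in classical private mean estimation~\cite{bgsuz}, and the density comparison in Lemma~\ref{lem:stable} is of the kind used there. Removing a very small additive privacy loss by mixing with the uniform distribution is a known technique~\cite{bv,bgmz}. Blocki et al.~\cite{bgmz} make scalar approximation algorithms private in a black-box way. Blocki, Fichtenberger, Grigorescu and Mukherjee~\cite{bfgm} use fingerprinting codes to show that, for a problem based on marginals, approximate privacy can rule out classical sublinear time. Our Lemma~\ref{lem:growth} instead combines the packing argument of Hardt and Talwar~\cite{ht} with the polynomial method~\cite{bbcmw}, in the spirit of the small-error bounds of~\cite{bcwz}. To our knowledge, the term $k/\sqrt\eta$, the data-dependent squeezing that attains it, and the bound $k/\eta$ for joint measurements are new.

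\section{Conclusion}
We have determined, up to logarithmic factors, how many calls and how many copies are needed to answer $k$ counting queries on a quantum encoded dataset with pure differential privacy. The part of the cost due to privacy is $k/\eta$ with copies and $k/\sqrt\eta$ with coherent access.

Some questions remain. Our bounds for many queries differ by logarithmic factors, and we have counted only accesses to the data, not the other gates. The bounds concern worst-case queries given in advance. When the domain is much smaller than $2^k$, errors below $k/(n\epsilon)$ can be possible (see, for example,~\cite{fit}), and we have not studied their cost. We also leave open the optimal number of calls under $(\epsilon,\delta)$-differential privacy.

\end{document}
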